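\documentclass{article}

\usepackage{amsmath,amssymb}

\title{Intuitionistic Epistemic Logic is PSPACE-complete\\
with One Variable, Implication and Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent {\bf Proof. }}
\def\com{\par\medskip\noindent{\bf Comment. }}
\def\fin{\hspace*{\fill}\rule{1ex}{1ex}\par\medskip}

\newcommand{\IEL}{\ensuremath{\mathsf{IEL}}}
\newcommand{\IELm}{\ensuremath{\mathsf{IEL}^-}}
\newcommand{\IELw}{\ensuremath{\mathsf{IEL}^w}}
\newcommand{\IPC}{\ensuremath{\mathsf{IPC}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\PTIME}{\ensuremath{\mathsf{P}}}
\newcommand{\lss}{\log^{**}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\maketitle

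\begin{abstract}
V.~Krupski and A.~Yatmanov proved that the intuitionistic epistemic logic \IEL\ is
\PSPACE-complete. We show that it remains so for formulas built from a single variable
by implication and the knowledge modality, even if a formula of length $n$ must have
modal depth at most $\lss n+3$. Here $\lss$ is the iterated $\log^*$. With the depth
bound $\lss n-5$ the same fragment is decidable in polynomial time. We also classify, as
\PSPACE-complete or polynomial-time decidable, all fragments of \IEL\ given by a set of
its primitive connectives and by constant bounds (possibly infinite) on the number of
variables and on the modal depth.
\end{abstract}

\section{Introduction}

The intuitionistic epistemic logic \IEL\ of S.~Artemov and T.~Protopopescu
\cite{ArtProt} extends the intuitionistic propositional calculus \IPC\ by a modality $K$
and three axiom schemes:
\begin{itemize}
\item $K(F\to G)\to(KF\to KG)$,
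\item $F\to KF$ \quad (co-reflection),
\item $\neg K\bot$.
\end{itemize}
Its only rule is Modus Ponens. Without the last axiom one gets the logic of belief \IELm.

V.~Krupski and A.~Yatmanov \cite{KY} gave a cut-free sequent calculus for \IEL\ and
proved that \IEL\ is \PSPACE-complete. Later G.~Fiorino \cite{Fior} found calculi with
derivations of linear depth. The lower bound in \cite{KY} is inherited from \IPC\ and
makes no use of $K$. A lower bound obtained in this way needs either unboundedly many
variables, as in R.~Statman's theorem \cite{Stat}, or disjunction and at least two
variables, as in M.~Rybakov's theorem \cite{Ryb}. Indeed, the one-variable fragment of
\IPC\ is in \PTIME\ \cite{Nish,MW}, and by A.~Diego's theorem a disjunction-free fragment
with a fixed number of variables is finite up to equivalence (see \cite{Diego,RHJ}).

Modalities can reduce the number of variables. M.~Rybakov and D.~Shkatov \cite{RS}
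embedded the intuitionistic modal logics {\sf FS} and {\sf MIPC} into their one-variable
fragments, using disjunction and two modalities. A.~Onoprienko and M.~Rybakov \cite{OR}
obtained \PSPACE-completeness of the joint logic of problems and propositions {\sf HC}
with one problem variable. But a modality need not make disjunction dispensable. Diego's
theorem remains true in the presence of a nucleus \cite{Nuc}, so in the logic
$\IEL+(KKF\to KF)$ every disjunction-free fragment with a fixed number of variables is
still finite up to equivalence and belongs to \PTIME.

We strengthen the theorem of \cite{KY} by showing that \IEL\ is \PSPACE-complete already
in the language with {\em one variable, $\to$ and $K$}. We also determine, up to an
additive constant, how deeply $K$ has to be nested. Suppose that a formula of length $n$
built with $\to$ and $K$ may have $k(n)$ variables and modal depth $d(n)$, where
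$1\le k(n)\le n$ and both bounds are computable in time polynomial in $n$. Then
derivability is
$$
\begin{array}{ll}
\mbox{\PSPACE-complete,} & \mbox{if \ } d(n)+\lss k(n)\ge \lss n+3
\mbox{ \ for all large $n$,}\\[3pt]
\mbox{in \PTIME,} & \mbox{if \ } d(n)+\lss k(n)\le \lss n-5
\mbox{ \ for all large $n$}
\end{array}
$$
(Theorem \ref{MAIN}). We make no claim about bounds between these two. For constant
bounds and an arbitrary set of primitive connectives we give a complete dichotomy
(Theorem \ref{DICH}). Membership in \PSPACE\ is always taken from \cite{KY}.

Our reductions replace variables by formulas and attach small models to a countermodel.
This general method is known from \cite{Halp,ChRy,Ryb,RS}. The new step is a substitution
in which $K$ does the work of disjunction and which can be iterated
(Section \ref{SEC3}). Purely implicational fragments, though finite, grow very fast
(cf.\ \cite{RHJ}), so one layer of $K$ reduces $m$ variables to about $\log^*m$
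(Section \ref{SEC4}). A quantitative form of Diego's theorem shows that one layer cannot
do much more (Section \ref{SEC5}). Section \ref{SEC6} adapts the substitutions of
\cite{Ryb,RS} to locate the boundary for fragments with disjunction. The complexity
bounds are collected in Section \ref{SEC7}.

\section{Kripke models for \IEL}\label{SEC2}

The primitive connectives are $\wedge,\vee,\to,\bot$ and $K$, and $\neg F$ abbreviates
$F\to\bot$. The length $|F|$ counts the occurrences of variables and connectives in $F$.
The {\em depth} of $F$ is its modal depth, that is, the maximal number of nested
occurrences of $K$. A formula is {\em positive} if it does not contain $\bot$. It is
{\em implicational} if $\to$ is its only connective, and it is a {\em $(\to,K)$-formula}
if it uses only $\to$ and $K$. For a list $\Gamma=F_1,\ldots,F_t$ we write $\Gamma\to G$
for $F_1\to(\cdots\to(F_t\to G)\cdots)$. We say that $G$ {\em follows from} $\Gamma$ if
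$\IEL\vdash\Gamma\to G$. Hardness refers to polynomial-time many-one reductions, and
logarithms are binary.

A {\em model} is an intuitionistic Kripke model on a partial order $(W,\le)$ with an
additional binary relation $E$ such that
$$
wEv\ \mbox{ implies }\ w\le v, \qquad\quad u\le w\ \mbox{ implies }\ E(w)\subseteq E(u).
$$
Here $E(w)=\{v: wEv\}$, and $w\Vdash KF$ means that all points of $E(w)$ force $F$. A
model is {\em serial} if all sets $E(w)$ are nonempty.

\begin{theo}[\cite{ArtProt}]\label{COMPL}
\IELm\ is sound and complete for the class of all models, and \IEL\ is sound and complete
for the class of serial models.
\end{theo}

Forcing is preserved upwards. Forcing at $w$ depends only on the points $v\ge w$, so a
countermodel can be chosen to refute the formula at its root. Taking $\le$ for $E$ shows
that \IEL\ is conservative over \IPC. An immediate induction shows that a point which
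forces all variables of a positive formula forces the formula itself.

\begin{lem}[Transfer]\label{TRANS}
Let $U$ be an upward closed set in a model $\N$. Let $\M$ be a model on the complement of
$U$ whose relations are the restrictions of those of $\N$, and let $\sigma$ be a
substitution. Consider the following conditions on a formula $A$:
\begin{itemize}
\item[\rm (a)] $\N,w\Vdash\sigma A$ for all $w\in U$;
\item[\rm (b)] $\N,w\Vdash\sigma A$ iff $\M,w\Vdash A$, for all $w\notin U$.
\end{itemize}
If they hold for all variables of a positive formula $F$, then they hold for $F$.
\end{lem}
\proof Induction on $F$. The cases of $\wedge$ and $\vee$ are immediate. The forcing
clauses for $\to$ and $K$ at $w$ impose a requirement on certain points $v\ge w$. By (a)
for the subformulas, every $v\in U$ meets this requirement. This gives (a) for $F$. If
$w\notin U$, the remaining points $v$ are exactly those inspected by the same clause in
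$\M$. So (b) for the subformulas gives (b) for $F$. \fin

Let \IELw\ be \IEL\ with the additional scheme $\neg A\vee\neg\neg A$.

\begin{cor}\label{POS}
Let $F$ be positive.
\begin{enumerate}
\item $F$ is derivable in all three logics \IELm, \IEL, \IELw\ or in none of them.
\item If $p$ is the only variable of $F$, then $\IEL\vdash F(p)$ iff
$\IELm\vdash F(\bot)$.
\end{enumerate}
\end{cor}
\proof 1. Let a model $\M$ refute $F$. Add a greatest point that forces all variables and
is $E$-accessible from every point, including itself. The new model is serial, and it
validates $\neg A\vee\neg\neg A$ because it has a greatest point. By Lemma \ref{TRANS}
with the identity substitution, it refutes $F$.

2. The ``only if'' part follows from 1 by substitution. Conversely, let
$\N,w\nVdash F(p)$ and let $U$ be the set of points that force $p$. Then $w\notin U$. By
Lemma \ref{TRANS}, $w$ still refutes $F(p)$ after $U$ is deleted. Now $p$ is false
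everywhere, so $w$ refutes $F(\bot)$. \fin

We need two operations on models. The first is the modal version of a standard
construction.

\begin{lem}[Common root]\label{ROOT}
For serial models $\N_1,\ldots,\N_t$ with roots $a_1,\ldots,a_t$, $t\ge1$, there is a
serial model whose root forces exactly those $\vee$-free formulas that are forced at all
$a_i$.
\end{lem}
\proof Put a new root $w$ below the disjoint union of the models. Let
$E(w)=\bigcup_iE(a_i)$, and let $w$ force the variables that are forced at all $a_i$. Use
induction on the formula. The cases of $\bot$, $\wedge$ and $K$ are immediate. Suppose
that all $a_i$ force $A\to B$. If $w\Vdash A$, then all $a_i$ force $B$, whence
$w\Vdash B$. Every other point lies above some $a_i$, so $w\Vdash A\to B$. The converse
holds by persistence. \fin

For the second operation let $\M,\N_1,\ldots,\N_t$ be serial models, and let
$W_1,\ldots,W_t$ be downward closed subsets of $\M$. To {\em attach $\N_i$ to $W_i$},
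take the disjoint union of the models and put $w\le v$ and $wEv$ for all $w\in W_i$,
$v\in\N_i$. Since the sets $W_i$ are downward closed, $\le$ is a partial order and both
conditions on $E$ hold. Seriality is preserved. The valuation on the models $\N_i$ is
kept, so forcing in them does not change. On the points of $\M$ we shall choose a new
valuation. Lemma \ref{TRANS} will be applied to the result with $U=\bigcup_i\N_i$.

\section{Faithful substitutions}\label{SEC3}

\begin{defin}\rm
A substitution $\sigma$ for the variables $x_1,\ldots,x_m$ is {\em faithful} if
$\IEL\vdash\sigma F$ implies $\IEL\vdash F$ for every positive formula $F$ in these
variables.

Given formulas $B_1,\ldots,B_m$, let $\Gamma_i$ be the list of all $B_j$ with $j\ne i$.
The formulas are {\em independent} if no $B_i$ follows from $\Gamma_i$. They are
{\em strongly independent} if no $B_i$ follows from $\Gamma_i,KB_i$.
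\end{defin}

Every substitution preserves derivability. Note that $F$ in the definition may contain
$K$. Therefore a faithful substitution with positive values, followed by a faithful
substitution for the variables of these values, is again faithful.

\begin{lem}\label{KEY}
If $B_1,\ldots,B_m$ are positive and strongly independent, then the substitution
$$
\sigma x_i=K(\Gamma_i\to B_i),\qquad i=1,\ldots,m,
$$
is faithful.
\end{lem}
\proof Let a serial model $\M$ refute a positive formula $F(x_1,\ldots,x_m)$. For each
$i$ choose a serial model $\N_i$ whose root $a_i$ forces $\Gamma_i$ and $KB_i$ but not
$B_i$. Attach $\N_i$ to
$$
W_i=\{w: \M,w\nVdash x_i\}.
$$
Make all variables false on $\bigcup_iW_i$ and true on the rest $V$ of $\M$. Nothing is
attached above a point of $V$, so $V$ is upward closed in the new order. Thus the
valuation is monotone, and we get a serial model $\N$. By Lemma \ref{TRANS}, $\N$ refutes
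$\sigma F$ once (a) and (b) are verified for each $x_i$.

(a) All points of $\N_i$ force $KB_i$. For $j\ne i$ the points of $\N_j$ force $B_i$, and
hence $KB_i$ by co-reflection. It remains to note that $KB_i$ implies
$K(\Gamma_i\to B_i)$.

(b) If $w\in W_i$, then $wEa_i$ and $a_i\nVdash\Gamma_i\to B_i$. So
$\N,w\nVdash\sigma x_i$.

Now let $\M,w\Vdash x_i$. By co-reflection it suffices to show that
$\N,w\Vdash\Gamma_i\to B_i$. Take any $v\ge w$ that forces $\Gamma_i$ in $\N$. If $v$ lies
in some $\N_j$, then $j\ne i$ because $w\notin W_i$, so $v\Vdash B_i$. Suppose that $v$
lies in $\M$. Then $v\notin W_i$. For $j\ne i$ we also have $v\notin W_j$, since $v$
forces $B_j$ and $a_j$ does not. Hence $v\in V$, and $v$ forces the positive formula
$B_i$. \fin

\begin{lem}\label{STRONG}
Independent implicational formulas are strongly independent.
\end{lem}
\proof Take a model with a point that forces $\Gamma_i$ but not $B_i$, and make $E$
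empty. This does not affect implicational formulas, and $KB_i$ becomes true. So the
positive formula $KB_i\to(\Gamma_i\to B_i)$ is not derivable in \IELm. By
Corollary \ref{POS}, it is not derivable in \IEL. \fin

\begin{lem}\label{BASE}
The formulas
$$
B_1=KKp\to Kp,\qquad B_2=B_1\to K(Kp\to p)
$$
are strongly independent.
\end{lem}
\proof Consider the model with four points $a,b,z,r$ in which $p$ is false everywhere,
the only strict inequalities are $a<z$, $b<z$, $b<r$, and
$$
E(z)=\varnothing,\quad E(r)=\{r\},\quad E(a)=\{z\},\quad E(b)=\{z,r\}.
$$
The relevant formulas are forced on the following sets:
$$
\begin{array}{c|c|c|c|c|c}
Kp & KKp & Kp\to p & K(Kp\to p) & B_1 & B_2\\ \hline
\{z\} & \{z,a\} & \{r\} & \{z,r\} & \{z,r,b\} & \{z,r,a\}
\end{array}
$$
Only $z$ and $r$ are $E$-accessible, so $KB_1$ and $KB_2$ hold everywhere. Thus $a$ forces
$B_2,KB_1$ and refutes $B_1$, while $b$ forces $B_1,KB_2$ and refutes $B_2$. All these
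formulas are positive, so by Corollary \ref{POS} seriality is not required. \fin

\section{One variable is sufficient}\label{SEC4}

Define
$$
T(0)=1,\quad T(h+1)=2^{T(h)},\qquad\quad S(0)=1,\quad S(j+1)=T(S(j)).
$$
So $S(1)=2$, $S(2)=4$, $S(3)=65536$. For $n\ge1$ let
$$
\log^*n=\min\{h: n\le T(h)\},\qquad \lss n=\min\{j: n\le S(j)\}.
$$

\begin{lem}\label{CLASS}
For $r\ge2$ there are $2^r-1$ independent implicational formulas in $r$ variables.
\end{lem}
\proof For a proper subset $X$ of the variables let $B_X=X\to D_X$. Here $D_X$ is the
classical disjunction of the remaining variables, written with $(A\to B)\to B$ in place
of $A\vee B$. In the one-point serial model where exactly the members of $X$ are true,
$B_Y$ is false iff $Y=X$. \fin

\begin{lem}\label{TOWER}
In time polynomial in $m$ one can construct $m$ independent implicational formulas of
length $O(m)$ with the following property: if $h\ge1$ and $m\le4T(h)$, then together they
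contain at most $h+3$ variables.
\end{lem}
\proof For $m\le15$ use Lemma \ref{CLASS} with $r=4$. For $m\ge16$ let
$t=\lceil\log m\rceil$. Since $2t<m$, we can construct recursively $2t$ independent
formulas $B_{i,b}$, where $1\le i\le t$ and $b\in\{0,1\}$. Take a new variable $s$ and
put
$$
C_u=(B_{1,u_1},\ldots,B_{t,u_t})\to s,\qquad u\in\{0,1\}^t.
$$
Keep the first $m$ of these formulas.

To prove independence, fix $u$. For each $i$ choose a serial model whose root refutes
$B_{i,1-u_i}$ and forces the other $2t-1$ formulas. Lemma \ref{ROOT} gives a serial model
whose root $w$ forces $B_{i,b}$ iff $b=u_i$. Make $s$ false at $w$ and true at all other
points. Then $w\nVdash C_v$ iff $w$ forces all premises of $C_v$, that is, iff $v=u$.

If $16\le m\le4T(h)$, then $h\ge2$ and $2t\le2T(h-1)+4\le4T(h-1)$. By induction the
formulas $B_{i,b}$ contain at most $h+2$ variables, so the formulas $C_u$ contain at most
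$h+3$.

The maximal length satisfies $L(m)\le t\,(L(2t)+1)+1$. Since $4t^2\le m$ for large $m$,
induction gives $L(m)=O(m)$. There are fewer than $m$ recursive calls, so the time is
polynomial. \fin

\begin{theo}\label{SUBST}
Given $m\ge3$ and $1\le k\le m$, one can construct in time polynomial in $m$ a faithful
substitution for $x_1,\ldots,x_m$ whose values are $(\to,K)$-formulas in the variables
$p_1,\ldots,p_k$, of length $O(m^3)$ and of depth at most
$$
\lss m-\lss k+3.
$$
\end{theo}
\proof For $l\ge8$ let $\rho(l)=h+3$, where $h\ge1$ is the least number with
$l\le4T(h)$. Then $\rho(l)\le\log^*l+3<l$. Lemmas \ref{KEY} and \ref{STRONG} provide the
following faithful substitutions, whose values are $(\to,K)$-formulas:
$$
\begin{array}{c|c|c|c|l}
\mbox{old variables} & \mbox{new variables} & \mbox{depth} & \mbox{length} &
\mbox{formulas } B_i\\ \hline
l\ge8 & \rho(l) & 1 & O(l^2) & \mbox{Lemma \ref{TOWER}}\\
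4\le l\le7 & 3 & 1 & O(1) & \mbox{Lemma \ref{CLASS}}\\
l=3 & 2 & 1 & O(1) & \mbox{Lemma \ref{CLASS}}\\
l=2 & 1 & 3 & O(1) & \mbox{Lemma \ref{BASE}}
\end{array}
$$
Start with $l=m$ and apply them one after another until $l\le k$. The composition is
faithful. Under composition the depth bounds are added and the length bounds are
multiplied. So the greatest length $\Lambda(m)$ obtained for any $k$ satisfies
$\Lambda(m)\le O(m^2)\cdot\Lambda(\rho(m))$ for $m\ge8$. As $\rho(m)^3=o(m)$, this gives
$\Lambda(m)=O(m^3)$, and the construction takes polynomial time.

It remains to estimate the depth. Let $j=\lss m$, so $j\ge2$. If $8\le l\le S(e+1)+3$,
then $l\le4T(S(e))$, and hence $\rho(l)\le S(e)+3$. Therefore after $t\le j$ steps of the
first kind we have
\begin{equation}\label{STEPS}
l\le S(j-t)+3.
\end{equation}

Case $k\le6$. Since $S(2)+3=7$, there are at most $j-2$ steps of the first kind. If
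$k=1$, the other steps add at most $5$ to the depth, and $\lss k=0$. If $2\le k\le6$,
they add at most $2$, and $\lss k\le3$. In both situations the total is at most
$j-\lss k+3$.

Case $k\ge7$. Only steps of the first kind occur. Let $i=\lss k$. Then $3\le i\le j$ and
$k\ge S(i-1)+1\ge S(i-2)+3$. By (\ref{STEPS}), there are at most $j-i+2$ steps. \fin

\section{Disjunction-free formulas of small depth}\label{SEC5}

The first lemma is Diego's theorem with an explicit bound. It is proved by the usual
induction on the number of generators, which we include because the rate of growth
matters here.

\begin{lem}\label{DIEGO}
Let $D(g)$ be the number of \IPC-equivalence classes of formulas built from
$q_1,\ldots,q_g$ and the constant $\top$ by $\wedge$ and $\to$. Then $D(g)\le T(2g)$.
\end{lem}
\proof We have $D(0)=1$. Let $g\ge1$. By a theory we mean a set of formulas of this
language that is deductively closed within the language. Call a theory {\em $i$-maximal}
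if it is maximal among the theories that omit $q_i$.

Suppose that $F$ does not imply $G$. The formula $G$ is equivalent to a conjunction of
formulas of the form $H\to q_i$, so for one of them $F\wedge H$ does not imply $q_i$.
Hence some $i$-maximal theory contains $F$ and $H$, and it omits $G$. So a formula is
determined up to equivalence by the $i$-maximal theories, $1\le i\le g$, that contain it.

Let $\Theta$ be $i$-maximal and let $\Theta^+$ be the theory generated by $\Theta$ and
$q_i$. We claim that
\begin{equation}\label{THEORY}
(A\to B)\in\Theta\quad\mbox{iff}\quad (A\to B)\in\Theta^+\ \mbox{ and }\
(A\notin\Theta\mbox{ or }B\in\Theta).
\end{equation}
Only the ``if'' part with $A\notin\Theta$ needs a proof. In this case
$\Theta,A\vdash q_i$ by maximality. So $\Theta,A\vdash A\to B$, whence
$\Theta\vdash A\to B$.

By (\ref{THEORY}) and induction on formulas, $\Theta$ is determined by $\Theta^+$ and the
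set of variables that belong to $\Theta$. There are at most $2^{g-1}$ such sets. In
$\Theta^+$ the variable $q_i$ is equivalent to $\top$, so $\Theta^+$ is determined by its
part without $q_i$. This part is a theory in $g-1$ variables. As $D(g-1)$ is finite, it
is generated by one formula. Consequently,
$$
D(g)\le2^{\,g\,2^{g-1}D(g-1)}.
$$
In particular, $D(1)\le2$. For $g\ge2$ let $y=T(2g-2)$. Then $4\le g\,2^{g-1}\le y$, so
$D(g)\le2^{y^2}\le2^{2^y}=T(2g)$. \fin

For $k\ge1$ let $f(k,d)$ be the number of \IEL-equivalence classes of $\vee$-free formulas
in $p_1,\ldots,p_k$ of depth at most $d$.

\begin{lem}\label{COUNT}
$f(k,d)\le\log\log\log S(d+\lss k+4)$.
\end{lem}
\proof A $\vee$-free formula of depth at most $e$ is built by $\wedge$ and $\to$ from the
variables, $\bot$, and formulas $KA$ with $A$ of depth less than $e$. Equivalent formulas
are interchangeable in \IEL. So by Lemma \ref{DIEGO} we have $f(k,e)\le T(2g_e)$, where
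$$
g_0=k+1,\qquad g_{e+1}=k+1+T(2g_e).
$$
Let $i=\lss k$. We prove by induction on $e$ that
\begin{equation}\label{INV}
2g_e+3\le S(i+e+3).
\end{equation}
Applying $T$ to both sides of (\ref{INV}) gives $T(2g_e)\le\log\log\log S(i+e+4)$, which
for $e=d$ proves the lemma.

For $e=0$ let $y=S(i+2)$. Then $y\ge\max(4,k)$, so
$2k+5\le2y+5\le2^y\le T(y)=S(i+3)$. Now assume (\ref{INV}) and let $y=S(i+e+4)$. Since
$k+1\le g_e\le T(2g_e)$, we get
$$
2g_{e+1}+3\le4T(2g_e)+3\le4\log\log\log y+3\le y.
$$
\fin

\begin{lem}\label{ALG}
There are a constant $c$ and an algorithm that decides whether a $\vee$-free formula with
at most $k$ variables and of depth at most $d$ is derivable in \IEL. Its running time is a
polynomial in the size of the input multiplied by $2^{2^{c f(k,d)}}$.
\end{lem}
\proof Rename the variables to $p_1,p_2,\ldots$ and let $f=f(k,d)$. Note that $k\le f$.
Call a formula {\em reduced} if none of its subformulas $A$ is equivalent to a proper
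subformula of $A$. In a reduced formula of the class under consideration every branch has
at most $f$ nodes, so the length is less than $2^f$.

Going from the leaves to the root, compute for each subformula of the input a reduced
equivalent of no greater depth. First apply its main connective to the reduced
equivalents of its immediate subformulas. The result has length less than $2^{f+1}$. Then,
as long as possible, replace a subformula by an equivalent proper subformula of it. This
shortens the formula, adds no variables and does not increase the depth. At the root,
test the reduced formula for derivability.

Each node requires $2^{O(f)}$ derivability tests for formulas of size $2^{O(f)}$. Since
$\IEL\in\PSPACE$ \cite{KY}, each test takes time $2^{2^{O(f)}}$. \fin

\section{Fragments with disjunction}\label{SEC6}

With disjunction the number of variables can be reduced without increasing the depth.
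The following substitutions are conjunction-free variants of those in \cite{Ryb,RS}.

\begin{lem}\label{DISJ}
Let $Y_1,Y_2,Y_3$ be fixed independent $\vee$-free formulas. In time polynomial in $m$ one
can construct a faithful substitution for $x_1,\ldots,x_m$ whose values are built from
$Y_1,Y_2,Y_3$ by $\to$ and $\vee$.
\end{lem}
\proof Let $\M$ be a serial countermodel for a positive formula $F(x_1,\ldots,x_m)$, and
let $W_i=\{w:\M,w\nVdash x_i\}$. We may assume that $m\ge3$.

Case $m=3$. For $\{i,j,l\}=\{1,2,3\}$, $j<l$, put
$$
\sigma x_i=Y_i\vee(Y_i\to Y_j\vee Y_l).
$$
Choose serial models $\N_i$ whose roots force $Y_j,Y_l$ but not $Y_i$. Lemma \ref{ROOT},
applied to $\N_j$ and $\N_l$, gives a serial model $\N_i'$ whose root forces $Y_i$ and
refutes $Y_j$ and $Y_l$. Attach each $\N_i$ to the whole of $\M$ and each $\N_i'$ to
$W_i$. Make all variables false on $\M$.

Every attached point forces one of $Y_1,Y_2,Y_3$, so it forces all $\sigma x_i$. By
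persistence, the points of $\M$ refute $Y_1$, $Y_2$ and $Y_3$. So a point $w$ of $\M$
refutes $\sigma x_i$ iff some $v\ge w$ forces $Y_i$ and refutes both $Y_j$ and $Y_l$. Such
points $v$ occur only in $\N_i'$, and the root of $\N_i'$ is one of them. Hence $w$
refutes $\sigma x_i$ iff $w\in W_i$. By Lemma \ref{TRANS}, the new model refutes
$\sigma F$.

Case $m\ge4$. Let $r=\lceil\log(m+2)\rceil$, so $3\le r<m$. Take a set $Q$ of $r$
variables and distinct nonempty proper subsets $X_1,\ldots,X_m$ of $Q$. Put
$$
\sigma x_i=\bigvee Q\ \vee\ \Bigl(X_i\to\bigvee(Q\setminus X_i)\Bigr).
$$
Attach to $W_i$ the one-point serial model in which exactly the members of $X_i$ are
true, and make all variables false on $\M$. The attached points force $\bigvee Q$. A point
$w$ of $\M$ refutes $\sigma x_i$ iff exactly the members of $X_i$ are true at some
$v\ge w$, that is, iff $w\in W_i$. By Lemma \ref{TRANS}, $\sigma$ is faithful. Its values
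are positive, so we can compose it with the substitution constructed recursively for $r$
variables. The lengths satisfy $\Lambda(m)\le O(r)\cdot\Lambda(r)$, which gives
$\Lambda(m)=O(m)$ and polynomial time. \fin

\begin{lem}\label{TRIPLES}
Each of the following triples is independent:
$$
\begin{array}{llll}
1. & Y_1=\neg\neg p, & Y_2=Kp\to p, & Y_3=Y_1\to(Y_2\to p);\\[3pt]
2. & Y_1=(Kp\to p)\to p, & Y_2=KKp\to Kp, & Y_3=Y_1\to(Y_2\to Kp).
\end{array}
$$
\end{lem}
\proof Consider three models with root $u$. The first consists of $u$ alone, with
$E(u)=\{u\}$. The other two have two points $u<v$, with $E(u)=\{v\}$ in the second and
$E(u)=\{u,v\}$ in the third. For triple 1 let $E(v)=\{v\}$, make $p$ true only at $v$, and
put $Z=p$. For triple 2 let $E(v)=\varnothing$, make $p$ false everywhere, and put $Z=Kp$.

In both cases $Z$ is true at $v$ and false at $u$. The formula $Y_1$ holds at the same
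points as $\neg\neg Z$, so it fails only in the first model. The formula $Y_2$ is
$KZ\to Z$, so it fails only in the second. Consequently $Y_3$ fails only in the third.
The models for triple 1 are serial. Triple 2 is positive, so Corollary \ref{POS} applies.
\fin

Triple 1 has depth $1$ and contains $\bot$. Triple 2 is positive and has depth $2$. When
both restrictions are imposed together, the problem becomes easy.

\begin{lem}\label{EASY}
Derivability in \IEL\ of positive one-variable formulas of depth at most $1$ is in \PTIME.
\end{lem}
\proof A positive formula in $p$ without $K$ is equivalent to $p$ or to $p\to p$, and its
classical value for false $p$ tells which. So in polynomial time the input can be brought
to the form $G(p,Kp)$, where $G(p,q)$ is positive and does not contain $K$. By
Corollary \ref{POS}, it is derivable in \IEL\ iff $\IELm\vdash G(\bot,K\bot)$.

The latter is equivalent to $\IPC\vdash G(\bot,q)$. One direction is a substitution. For
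the other, take an intuitionistic countermodel for $G(\bot,q)$. Put $E(w)=\varnothing$ if
$w\Vdash q$, and $E(w)=\{v:v\ge w\}$ otherwise. This is a model in which $K\bot$ and $q$
hold at the same points, so it refutes $G(\bot,K\bot)$.

Finally, derivability of one-variable formulas in \IPC\ is in \PTIME\
(\cite{Nish}; see \cite[Lemma 3.3]{MW}). \fin

\section{Complexity of fragments of \IEL}\label{SEC7}

We use two known bounds. Derivability in \IEL\ belongs to \PSPACE\ \cite{KY}, and
derivability of implicational formulas in \IPC\ is \PSPACE-hard \cite{Stat}. If $F$ is
implicational and $\sigma$ is a faithful substitution for its variables, then
\begin{equation}\label{RED}
\IPC\vdash F\quad\mbox{iff}\quad\IEL\vdash\sigma F.
\end{equation}

\begin{theo}\label{MAIN}
Let $k(n)$ and $d(n)$ be natural numbers computable in time polynomial in $n$, with
$1\le k(n)\le n$. Call a formula of length $n$ {\em bounded} if it has at most $k(n)$
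variables and depth at most $d(n)$.
\begin{enumerate}
\item If $d(n)+\lss k(n)\ge\lss n+3$ for all large $n$, then derivability of bounded
$(\to,K)$-formulas in \IEL\ is \PSPACE-complete.
\item If $d(n)+\lss k(n)\le\lss n-5$ for all large $n$, then derivability of bounded
$\vee$-free formulas in \IEL\ is in \PTIME.
\end{enumerate}
\end{theo}
\proof 1. Let $F$ be implicational. Put $m=\max(|F|,m_0)$, where $m_0$ is a sufficiently
large constant, and let $n=m^5$. If $k(n)\ge m$, let $\sigma$ be the identity. Otherwise
take $\sigma$ from Theorem \ref{SUBST} for $m$ and $k(n)$. Then its values have depth at
most
$$
\lss m-\lss k(n)+3\le d(n).
$$
In either case $\sigma F$ has at most $k(n)$ variables and depth at most $d(n)$. Its
length is $O(m^4)$, so we may assume that $|\sigma F|\le n-4$.

It remains to make the length exactly $n$. Let $p$ be a variable of $\sigma F$. The
derivable formulas $(p,\ldots,p)\to p$ and $(p,\ldots,p)\to Kp$, with a nonempty list of
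premises, have all lengths starting from $3$. Choose such a formula $H$ with
$|H\to\sigma F|=n$. Since $k(n)\le n$, we have $d(n)\ge3$, so $H\to\sigma F$ is bounded.
By (\ref{RED}), it is derivable in \IEL\ iff $\IPC\vdash F$.

2. For large $n$ we have $d(n)+\lss k(n)+4<\lss n$, so $S(d(n)+\lss k(n)+4)<n$. By
Lemma \ref{COUNT}, $f(k(n),d(n))\le\log\log\log n$. Hence the factor in Lemma \ref{ALG} is
at most $2^{(\log\log n)^c}=O(n)$. \fin

\begin{cor}\label{ONE}
Derivability of one-variable $(\to,K)$-formulas in \IEL\ is \PSPACE-complete. So is
derivability in \IELm\ of variable-free formulas built from $\bot$, $\to$ and $K$. Both
problems remain \PSPACE-complete for formulas $F$ of depth at most $\lss|F|+3$, and both
are in \PTIME\ for formulas $F$ of depth at most $\lss|F|-5$.
\end{cor}
\proof Take $k(n)=1$ in Theorem \ref{MAIN}. By Corollary \ref{POS}, exchanging $p$ and
$\bot$ turns each of the two problems into the other. \fin

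\begin{cor}
Let $L$ be a set of theorems of \IELw\ that contains all substitution instances of
implicational theorems of \IPC. Then the set of one-variable $(\to,K)$-formulas in $L$ is
\PSPACE-hard.
\end{cor}
\proof Let $F$ be implicational and take $\sigma$ from Theorem \ref{SUBST} with $k=1$. If
$\IPC\vdash F$, then $\sigma F\in L$. Otherwise $\IELw\nvdash\sigma F$ by (\ref{RED}) and
Corollary \ref{POS}. \fin

\com A formula $F$ is derivable in \IEL\ iff the sequent $\Rightarrow F$ is derivable in
any of the calculi of \cite{KY}. So the lower bounds for \IEL\ in this section apply to
these calculi as well.

\begin{theo}\label{DICH}
Let $C\subseteq\{\wedge,\vee,\to,\bot\}$ and $k,d\in\{0,1,2,\ldots,\infty\}$. Consider the
formulas with connectives from $C\cup\{K\}$, at most $k$ variables and depth at most $d$.
Their derivability in \IEL\ is \PSPACE-complete if $C$ contains $\to$ and one of the
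following holds:
\begin{enumerate}
\item $k=\infty$;
\item $k\ge1$ and $d=\infty$;
\item $C$ contains $\vee$, and $k\ge2$;
\item $C$ contains $\vee$, $k=1$ and $d\ge2$;
\item $C$ contains $\vee$ and $\bot$, and $k=d=1$.
\end{enumerate}
In all other cases it is in \PTIME.
\end{theo}
\proof Hardness in case 1 is Statman's theorem, and in case 2 it follows from
Corollary \ref{ONE}. In cases 3--5 use (\ref{RED}) and Lemma \ref{DISJ}. The three
independent formulas are given by Lemma \ref{CLASS} with $r=2$ in case 3, by triple 2 of
Lemma \ref{TRIPLES} in case 4, and by triple 1 in case 5.

Consider the other fragments. A formula without $\to$ is false in the one-point serial
model in which all variables are false, so it is not derivable. If $k=0$, every formula is
equivalent to $\bot$ or to $\neg\bot$, because $K$ preserves both up to equivalence. So
Boolean evaluation decides derivability.

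We are left with $1\le k<\infty$ and $d<\infty$. If $\vee$ is not in $C$, apply
Lemmas \ref{COUNT} and \ref{ALG}. If $\vee$ is in $C$, then $k=1$ and $d\le1$. For $d=0$
the fragment is contained in the one-variable fragment of \IPC, which is in \PTIME. For
$d=1$ the set $C$ does not contain $\bot$, and Lemma \ref{EASY} applies. \fin

\end{document}
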